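# Robust PCA with Coarse Subspace Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust PCA asks for a low-rank matrix $L$ and a sparse matrix $S$, given their sum. The standard guarantee needs a joint incoherence condition, which limits positive semidefinite $n\times n$ matrices to rank $\sqrt n$. Under the planted clique conjecture, no polynomial-time algorithm can do without this condition. Modified-PCP weakens it when most of the column space of $L$ is known exactly. We show that very coarse knowledge removes it altogether. Suppose that a dense subspace within *any* angle $\theta<90^\circ$ of the column space is given. Then one semidefinite program corrects any fraction $\rho<1/(1+(1+2\tan\theta)^2)$ of randomly located outliers with adversarial values. For fixed $\theta$ and $\rho$, it works up to rank of order $n/\log n$, needs $O(nr\log n)$ observed entries at rank $r$, and amplifies noise by a constant. All three orders are optimal. For arbitrary supports that are sufficiently transversal to $L$, we find the exact threshold at which knowledge becomes useful: the given subspace must be closer to the column space than to the outlier coordinates. We also obtain a linearly convergent iteration, and an error bound for online robust PCA that is uniform in time.

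## I. Introduction

Principal components are easily destroyed by a few grossly wrong data entries. Candès et al. [2] and Chandrasekaran et al. [3] modeled such data as $M=L+S$, with $L$ of low rank $r$ and $S$ sparse. They recovered both terms by principal component pursuit (PCP), which minimizes a weighted sum of the nuclear norm of $L$ and the $\ell_1$ norm of $S$.

Let $L=U\Sigma V^*$ be $n\times n$. PCP corrects a constant fraction of randomly located outliers under two conditions. The first is *denseness*, or standard incoherence: the rows of $U$ and $V$ are short. The second is *joint incoherence*: the entries of $UV^*$ are at most about $1/(\sqrt n\log n)$. Chen [4] showed that the first condition is needed for identifiability, and that the second is needed by every polynomial-time algorithm if planted clique is hard. So the second can be removed only with extra information.

Zhan and Vaswani [1] asked whether an estimate $G$ of the column space can supply this information. Their modified-PCP needs joint incoherence only for $(I-GG^*)L$. The gain is large when this matrix has small rank, that is, when most of the column space lies *exactly* in the range of $G$. An estimate computed from noisy or earlier data does not have this property. An arbitrarily small generic perturbation of $G$ restores the rank to $r$.

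*Contribution:* We determine how good $G$ has to be. Let $\theta$ bound the angle between any vector in the column space of $L$ and the range of $G$, and define

$$\rho_*(\theta):=\frac{1}{1+(1+2\tan\theta)^2}.\tag{1}$$

Then $\rho_*(0)=1/2$ and $\rho_*(45^\circ)=1/10$. Since $\cos\theta+2\sin\theta\le\sqrt5$, we always have $\rho_*(\theta)\ge\frac16\cos^2\theta$.

1. For every $\theta<90^\circ$, denseness alone allows polynomial-time exact recovery from any fraction $\rho<\rho_*(\theta)$ of randomly located outliers. Missing entries and noise are handled at the optimal orders (Theorem 3.1).
2. This follows from a deterministic result that assumes nothing about the singular values of $L$ or the values of $S$ (Theorem 3.2). For random subspaces it allows a constant fraction of *adversarially* located outliers at rank proportional to $n$ (Corollary 3.3).
3. Let $\phi$ be the smallest angle between the range of $G$ and a vector supported on the outliers of one column. If the support is sufficiently transversal to $L$, then $\theta<\phi$ suffices (Theorem 3.4). At $\theta=\phi$ recovery is impossible in general (Proposition 3.6). Theorem 3.4 also lets $G$ miss some directions entirely.

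In online robust PCA, each block of data supplies the subspace knowledge for the next. The error stability of such a scheme was left open in [1]. We prove it for our program, even when all $r$ directions rotate by a large angle at every step (Corollary 4.1).

Our convex program has polynomial size, but it is large. Section VI gives a much simpler iteration for fully observed data, with worse constants.

**Notation.** We write $X^*$ for the transpose, $\|X\|$ for the operator norm, $\|X\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. A *basis matrix* has orthonormal columns. For an index set $\Omega$, $1_\Omega$ is its indicator matrix and $\mathcal P_\Omega X=1_\Omega\circ X$. The identity operator is $\mathcal I$, the $i$th coordinate vector is $e_i$, and $\mathbf 1$ is the all-ones vector. Data matrices are $n_1\times n_2$, and $n=\max(n_1,n_2)\ge2$. The letters $C,c$ denote positive absolute constants.

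## II. Problem definition and proposed solution

### A. Problem Definition

We observe the entries of

$$M=L+S+N$$

on an index set $O$. Here $L=U\Sigma V^*$ is a reduced SVD, $S$ vanishes outside a set $\Omega\subseteq O$, and $N$ is noise. Let $p\in(0,1]$ be the nominal sampling rate, with $p=1$ when all entries are observed. Put

$$\|Z\|_O:=p^{-1/2}\|\mathcal P_OZ\|_F,\qquad \sigma:=\|N\|_O.$$

We are given an $n_1\times r_G$ basis matrix $G$ and an angle $\theta\in[0,\pi/2)$. With $P_G:=GG^*$, we assume

$$\|P_Gx\|\ge\cos\theta\,\|x\|\quad\text{for all }x\in\operatorname{range}(L).\tag{2}$$

The range of $G$ may have extra directions, and it need not contain any nonzero vector of $\operatorname{range}(L)$. The goal is to recover $L$.

For an $n_2\times n_2$ matrix $Q$, define

$$\Pi_QZ:=Z-(I-P_G)Z(I-Q).$$

For $Q=VV^*$ this is the orthogonal projection $\mathcal P_\Pi$ onto $\Pi:=\{GY_1^*+Y_2V^*\}$.

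### B. Proposed Solution: Angle-Constrained Pursuit

The unknowns are a matrix $X$, an outlier mask $W$, and symmetric matrices $P,Q$. Their *true values* are $L$, $1_\Omega$, $UU^*$ and $VV^*$. Fix parameters $\psi\in[0,\pi/4)$ and $\delta\ge0$. We impose the equations

$$W\circ W=W,\qquad P^2=P,\qquad Q^2=Q,\qquad PX=X=XQ.\tag{3}$$

We also require, for all test matrices $Z,Z_1,Z_2$,

$$\|P_GPZ\|_F^2\ge\cos^2\theta\,\|PZ\|_F^2,\tag{4}$$

$$\|W\circ\Pi_QZ\|_O^2\le\sin^2\psi\,\|\Pi_QZ\|_O^2,\tag{5}$$

$$\pm\big(\|H\|_O^2-\|H\|_F^2\big)\le\delta\big(\|Z_1\|_F^2+\|Z_2\|_F^2\big),\quad H:=\Pi_QZ_1+(I-P_G)PZ_2.\tag{6}$$

At the true values, (4) is (2). When all entries are observed, (6) holds with $\delta=0$ and (5) says that $\|\mathcal P_\Omega\mathcal P_\Pi\|\le\sin\psi$.

We use the sum-of-squares relaxation [16], [17] of this system. **Angle-constrained pursuit (ACP)** searches over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most 10 in the unknowns, such that:

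- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le5$;
- $\tilde{\mathbb E}[fq]=0$ for every scalar equation $f=0$ in (3), whenever $\deg(fq)\le10$;
- (4)–(6) hold under $\tilde{\mathbb E}$ for all test matrices whose entries are polynomials of degree at most 3.

It minimizes $\tilde{\mathbb E}\|(\mathbf 1\mathbf 1^*-W)\circ(M-X)\|_O^2$ and outputs $\hat L:=\tilde{\mathbb E}X$. Neither $r$ nor $\sigma$ is an input.

ACP is a semidefinite program of size $n^{O(1)}$. To make its feasible set compact, we bound the absolute value of each moment by $R^{10}$, where $R\ge\max(1,\|L\|_F)$ is any crude bound. The ellipsoid method then solves it to accuracy $\xi$ in time polynomial in the input size and $\log(R/\xi)$. As usual, we state the results for an exact solution. The proofs use a fixed number of polynomial inequalities, so inexactness adds only $\mathrm{poly}(n,R,\|M\|_O)\,\xi^{c}$ to $\sigma$.

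The device of using a Boolean mask and imposing the model assumptions on the unknowns comes from robust statistics [18]–[20]. Our contribution is the choice of (4)–(6) and the proof that they determine $L$.

## III. Correctness Result

### A. Assumptions

The main result uses two assumptions besides (2).

**(A1)** Every row of $G$, $U$ and $V$ has squared norm at most $\nu$.

**(A2)** Each index is in $O$ independently with probability $p$. Each index of $O$ is in $\Omega$ independently with probability $\rho$. The matrices $G,U,V$ are fixed beforehand.

For square matrices with $r_G=O(r)$, the usual parametrization is $\nu=\mu r/n$.

### B. Main Result

**Theorem 3.1.** *Assume (2), (A1) and (A2). Let $\epsilon\in(0,1]$ and suppose that*

$$\rho\le(1-\epsilon)\rho_*(\theta),\qquad p\cos^2\theta\ge C\epsilon^{-4}\nu\log n.\tag{7}$$

*Run ACP with $\sin^2\psi=(1-\epsilon/2)\rho_*(\theta)$ and $\delta=\epsilon^2\cos\theta/14400$. With probability at least $1-n^{-10}$, simultaneously for all $\Sigma$, all $S$ supported on $\Omega$ and all $N$,*

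$$\|\hat L-L\|_F\le\frac{180\,\sigma}{\epsilon\cos\theta}.$$

*In particular, $\hat L=L$ when $N=0$. If $p=1$, the rows of $U$ need not satisfy (A1).*

Randomness is used only to verify the hypotheses of the next result.

**Theorem 3.2.** *Let $\Omega\subseteq O$ be arbitrary. Suppose that the true values satisfy (4)–(6), with*

$$\gamma:=\cos\psi-(1+2\tan\theta)\sin\psi>0,\qquad\delta\le\gamma^2\cos\theta/400.$$

*Then ACP satisfies $\|\hat L-L\|_F\le30\sigma/(\gamma\cos\theta)$.*

Note that $\gamma>0$ is equivalent to $\sin^2\psi<\rho_*(\theta)$. So for fully observed noiseless data, (2) and the single condition $\|\mathcal P_\Omega\mathcal P_\Pi\|^2<\rho_*(\theta)$ give exact recovery.

**Corollary 3.3 (adversarial supports).** *Let $p=1$, $N=0$, $\alpha\in(0,1)$ and $\alpha\log(e/\alpha)\le\cos^2\theta/2048$. Let the ranges of $G$ and $V$ each be uniformly distributed, with $r_G\le\alpha n_1$ and $r\le\alpha n_2$. With probability at least $1-4e^{-\alpha\min(n_1,n_2)}$, the following holds. ACP with $\sin\psi=\frac14\cos\theta$ and $\delta=0$ recovers every $L$ that has this row space and satisfies (2), for every $S$ with at most an $\alpha$ fraction of nonzeros in each row and each column.*

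### C. The Exact Threshold

In this subsection all entries are observed, and we relax (2). Suppose that $\operatorname{range}(L)$ lies in the range of a basis matrix $[U_0\ U_{\rm new}]$. Only $\operatorname{range}(U_0)$ has to be within angle $\theta$ of $G$. The missed part $U_{\rm new}$ may be empty.

In the program, write $P=P_0+P_1$ with symmetric unknowns satisfying $P_0^2=P_0$, $P_1^2=P_1$ and $P_0P_1=0$. Their true values are $U_0U_0^*$ and $U_{\rm new}U_{\rm new}^*$. Replace (4)–(6) by

$$\|P_GP_0Z\|_F^2\ge\cos^2\theta\,\|P_0Z\|_F^2,\tag{8}$$

$$\|P_G(W\circ Z)\|_F^2\le\cos^2\phi\,\|W\circ Z\|_F^2,\tag{9}$$

$$\|W\circ(PZ)\|_F^2\le\eta^2\|PZ\|_F^2,\qquad\|W\circ(ZQ)\|_F^2\le\eta^2\|ZQ\|_F^2.\tag{10}$$

Here $\phi\in[0,\pi/2]$. Condition (10) is a quantitative form of the transversality condition of [3]. It does not involve $G$.

If $U_{\rm new}$ is empty, impose $P_1=0$ and put $\kappa:=0$. Otherwise impose, for test scalars $t$, test vectors $z$ and all $i,j$,

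$$(P_1)_{ii}\,t^2\le\nu_{\rm new}t^2,\qquad Q_{jj}\,t^2\le\nu t^2,\qquad\|(W-\rho\mathbf 1\mathbf 1^*)z\|^2\le\lambda^2\|z\|^2,\tag{11}$$

and put $\kappa^2:=\rho+\lambda\sqrt{\nu\nu_{\rm new}}$. Call the resulting relaxation ACP-2.

**Theorem 3.4.** *Suppose that the true values satisfy these constraints, with*

$$\beta:=\cos\theta-\cos\phi-2\kappa>0,\qquad\eta\le\beta^2/4000.$$

*Then ACP-2 satisfies $\|\hat L-L\|_F\le64\sigma/\beta$.*

Thus, with no missed directions, any gap $\theta<\phi$ suffices once $\eta$ is small compared with the square of the gap $\cos\theta-\cos\phi$.

**Corollary 3.5.** *Let $p=1$ and $N=0$. With suitable parameters, ACP-2 recovers $L$ exactly in each of the following cases.*

*(a) (Arbitrary $G$.) Condition (2) holds with $r_G=r$ and $\theta<45^\circ$, and the true values satisfy (10) with $\eta\le(\cos\theta-\sin\theta)^2/5000$. Here $G$ need not be dense, and it may depend on $S$.*

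*(b) (Missed directions.) $\operatorname{range}(U_0)$ is within angle $\theta$ of $G$. Assumptions (A1) and (A2) hold with $[U_0\ U_{\rm new}]$ in place of $U$, and the rows of $U_{\rm new}$ have squared norm at most $\nu_{\rm new}$. Each of $\rho$, $\nu\log n$ and $n\nu\nu_{\rm new}$ is at most $c\cos^4\theta$. In this case recovery has probability at least $1-n^{-10}$.*

**Proposition 3.6 (sharpness).** *For every $\theta\in[0,\pi/2)$ there are $G$ and $M$ with two different decompositions $M=L+S$ that both satisfy (8)–(10) with $P_1=0$, $\eta=0$ and $\phi=\theta$. Both also satisfy $\|\mathcal P_\Omega\mathcal P_\Pi\|^2\le\cos^2\theta$, and (A1) with $\nu$ as small as desired. For $\theta=45^\circ$ one can take $r_G=r$.*

So the thresholds $\theta<\phi$ and $\theta<45^\circ$ are exact for arbitrary supports, even with unlimited computation. The threshold $\rho_*(\theta)$ in Theorem 3.2 is optimal within a factor of 6 at every angle.

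### D. Discussion w.r.t. PCP, modified-PCP and other work

Let the columns of $U$ be the normalized indicators of $r$ disjoint blocks of even size $n/r$, and let $L=UU^*$. Obtain $\bar U$ from $U$ by flipping half of the signs in each block, and let $G=\cos\theta\,U+\sin\theta\,\bar U$.

For every $\theta>0$, the singular vectors of $(I-P_G)L$ are $\sin\theta\,U-\cos\theta\,\bar U$ and $U$. Their product has entries of size at least $r/n$. The guarantees for PCP [2] and modified-PCP [1] therefore both require $r=O(\sqrt n/\log n)$, however small $\theta$ is. In contrast, $\nu\le2r/n$, so Theorem 3.1 allows $r$ of order $n/\log n$ for every fixed $\theta<90^\circ$. At $\theta=80^\circ$ it still allows a larger outlier fraction than the $0.00624$ of [1].

Our results do not contain that of [1]. When joint incoherence does hold, [1] allows more missed directions than Corollary 3.5(b), and it needs denseness of only part of the row space.

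Theorem 3.1 is optimal in the following respects.

- *Samples and rank.* The condition $p\gtrsim\nu\log n$ is necessary even without outliers [21]. The obstruction is a block of a column that is never sampled, and knowing $U$ does not remove it.
- *Outliers.* The value $\rho_*(0)=1/2$ cannot be raised. At $\rho=1/2$, flipping the signs of the entries in $\Omega$ makes $L$ and $-L$ indistinguishable.
- *Noise.* An error of order $\sigma$ is unavoidable, because $N$ may be a multiple of $L$.

For randomly located outliers, we do not claim that the decay of $\rho_*(\theta)$ with $\theta$ is necessary.

The versions of PCP with missing entries [5], [6] also need joint incoherence. The noise bound of stable PCP [7] loses a factor $n$. The results of [8]–[10] allow arbitrary supports, but under incoherence alone they tolerate an outlier fraction of only $O(1/(\mu r))$. For the factorized $\ell_1$ loss, Gong, Lai and Ma [11] show that the truth is a *local* minimizer when $\rho\lesssim1/\log n$ and $r\lesssim\sqrt{n/\mu}/\log n$.

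Robust PCA with features [12] assumes that the features contain the singular subspaces exactly. Principal angles were used to measure prior knowledge in [13], [14], for matrix completion and sensing without outliers.

## IV. Online robust PCA

Fully observed blocks $M_j=L_j+S_j+N_j$, $j=1,2,\dots$, arrive in sequence. Each $L_j=U_j\Sigma_jV_j^*$ has rank $r$, and $S_j$ is supported on $\Omega_j$. Let $U_0$ be an initial basis matrix of rank $r$, and let $\Pi_j:=\{U_{j-1}Y_1^*+Y_2V_j^*\}$. We apply ACP to $M_j$ with $G=G_j$, and take $G_{j+1}$ to be the top $r$ left singular vectors of $\hat L_j$.

**Corollary 4.1.** *Let $b\in(0,1]$, and suppose that the following hold for all $j\ge1$.*

1. *All principal angles between $U_{j-1}$ and $U_j$ have cosine at least $b$.*
2. *$\|\mathcal P_{\Omega_j}\mathcal P_{\Pi_j}\|\le b/5$.*
3. *$\|N_j\|_F\le b^2\sigma_r(L_j)/4000$, where $\sigma_r$ denotes the $r$th singular value.*
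4. *$\|G_1G_1^*-U_0U_0^*\|\le b/20$.*

*Use $\cos\theta=0.95b$, $\sin\psi=b/4$ and $\delta=0$. Then $\|\hat L_j-L_j\|_F\le100\|N_j\|_F/b$ for every $j$.*

*Proof.* Suppose that $\|G_jG_j^*-U_{j-1}U_{j-1}^*\|\le b/20$, as is true for $j=1$. Then (2) holds for block $j$. Also $\|\mathcal P_\Pi-\mathcal P_{\Pi_j}\|\le b/20$, so (5) holds. We have $\gamma\ge\sqrt{15}/4-\sqrt5/3.8>0.37$, and Theorem 3.2 gives the stated error.

Next,

$$\|(I-G_{j+1}G_{j+1}^*)L_j\|\le\sigma_{r+1}(\hat L_j)+\|\hat L_j-L_j\|\le2\|\hat L_j-L_j\|_F.$$

Dividing by $\sigma_r(L_j)$ gives $\|(I-G_{j+1}G_{j+1}^*)U_j\|\le b/20$. The two subspaces have equal dimension, so this norm equals the distance between their projections. This completes the induction. ∎

By Lemma 5.1(b) below, hypothesis 2 holds for a given block with probability at least $1-n^{-10}$ if its support is random with $\rho\le b^2/50$, and $U_{j-1},V_j$ are dense with $\nu\log n\le cb^2$. For fixed $b$, this permits blocks of $O(\mu r\log n)$ columns.

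*Discussion w.r.t. modified-PCP.* The online corollary of [1] needs noiseless data and an exact initial subspace. It gains over PCP when few directions change. Here every direction may change, and errors do not accumulate. Both results assume that the block boundaries are known.

*Discussion w.r.t. ReProCS.* The guarantee of [15] needs an outlier fraction $O(1/(\mu r))$ per column, random subspace coefficients, and a lower bound on the outlier magnitudes. Corollary 4.1 needs none of these. However, the algorithm of [15] is far faster and detects the change times itself.

## V. Proofs of Theorems 3.1, 3.2 and 3.4: main lemmas

### A. Two Lemmas

Both lemmas are standard concentration estimates. They are proved in the Appendix.

**Lemma 5.1.** *Assume (A1) and (A2), and let $0<\delta\le1$ and $\xi>0$.*

*(a) The true values satisfy (6) with probability at least $1-4n^2\exp(-\delta^2p/(28\nu))$.*

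*(b) With probability at least $1-2n^2\exp\big(-\xi^2p/(4\nu(\rho+\xi))\big)$, all $Z\in\Pi$ satisfy $\|\mathcal P_\Omega Z\|_O^2\le(\rho+\xi)\|Z\|_F^2$. This part does not use the denseness of $U$.*

**Lemma 5.2.** *Let $\alpha\le1/25$, and let $B$ be a basis matrix of a uniformly random subspace of $\mathbb R^k$ of dimension at most $\alpha k$. With probability at least $1-2e^{-\alpha k}$, every submatrix formed by at most $\alpha k$ rows of $B$ has norm at most $8\sqrt{\alpha\log(e/\alpha)}$.*

### B. Proof Architecture

We construct no dual certificate. Instead, we compare the truth with a second solution of the constraints. Their difference $D$ is essentially supported on the two outlier masks, so $P_GD$ is small. The angle condition then forces $D$ to lie near the space $\Pi$ of *each* solution. Hence neither mask can carry half of the energy of $D$, and $D$ must vanish. Sections V-C to V-E make this argument precise for $\tilde{\mathbb E}$.

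*Proof of Theorem 3.1 from Theorem 3.2.* Apply Lemma 5.1 with the stated $\delta$ and with $\xi=\epsilon\rho_*/4$. Since $\rho+\xi\le\rho_*$ and $\rho_*\ge\frac16\cos^2\theta$, condition (7) makes the total failure probability at most $n^{-10}$. Part (a) is not needed when $p=1$.

For $Z\in\Pi$, (6) gives $\|Z\|_O^2\ge(1-\delta)\|Z\|_F^2$. Since $\delta\le\epsilon/4$,

$$\|\mathcal P_\Omega Z\|_O^2\le\frac{1-3\epsilon/4}{1-\delta}\,\rho_*\|Z\|_O^2\le(1-\epsilon/2)\rho_*\|Z\|_O^2.$$

This is (5). By (1), $(1+2\tan\theta)\sqrt{\rho_*}=\sqrt{1-\rho_*}$, and so

$$\gamma\ge\sqrt{1-\rho_*}\,\big(1-\sqrt{1-\epsilon/2}\big)\ge\epsilon/6.$$

Hence $\delta\le\gamma^2\cos\theta/400$, and Theorem 3.2 applies. The events used do not involve $\Sigma$, $S$ or $N$. ∎

### C. Basic Facts

Let $\tilde{\mathbb E}$ be the optimal functional. For matrices $Y,Z$ whose entries are polynomials of degree at most 5, put

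$$(Y,Z):=\tilde{\mathbb E}\operatorname{tr}(Y^*Z),\qquad(Y,Z)_O:=p^{-1}(\mathcal P_OY,Z).$$

Let $|Z|$ and $|Z|_O$ be the corresponding seminorms. Write $Y\equiv Z$ if each entry of $Y-Z$ is a sum of multiples of the equality constraints, each multiple having degree at most 5. All polynomial matrices below have degree at most 4.

**(F1)** Both forms are positive semidefinite, so the Cauchy–Schwarz and triangle inequalities hold. In particular, $\|\tilde{\mathbb E}Z\|_F\le|Z|$. If $Y\equiv Z$, then $Y$ and $Z$ are interchangeable in both forms.

**(F2)** The maps $Z\mapsto W\circ Z$, $Z\mapsto PZ$ and $Z\mapsto ZQ$ are self-adjoint, and they are idempotent up to $\equiv$. So they satisfy the Pythagorean identity and do not increase $|\cdot|$. This applies both to the unknowns and to their true values, and also to $P_G$, $P_0$ and $P_1$. For masks it holds for $|\cdot|_O$ too.

**(F3)** The inequality constraints hold under $\tilde{\mathbb E}$ with polynomial test matrices. For the unknowns this is part of the program. For the true values it holds because a positive semidefinite quadratic form with constant coefficients is a sum of squares.

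**(F4)** If a symmetric bilinear form $\mathcal B$ satisfies $\pm\mathcal B(z,z)\le\delta|z|^2$ for all $z$, then $\pm\mathcal B(y,z)\le\delta|y||z|$. This follows by polarization and rescaling. We apply it to (6).

### D. Definitions

From now on, $(L,W,P,Q)$ denote the true values and $(L',W',P',Q')$ denote the unknowns. A primed equation number refers to the constraint on the unknowns. Define

$$D:=L-L',\qquad\mathcal WZ:=W\circ Z,\qquad\mathcal W'Z:=W'\circ Z,\qquad\mathcal J:=(\mathcal I-\mathcal W)(\mathcal I-\mathcal W').$$

The masks commute, and

$$\mathcal I=\mathcal W+\mathcal W'(\mathcal I-\mathcal W)+\mathcal J.\tag{12}$$

By (F1), $\|\hat L-L\|_F\le|D|$. So it suffices to bound $|D|$.

Evaluation at the true values is feasible and has cost at most $\sigma^2$. Hence $|(\mathcal I-\mathcal W')(M-L')|_O\le\sigma$. Outside $\Omega$ we have $D=(M-L')-N$. Therefore

$$\omega:=|\mathcal JD|_O\le2\sigma.\tag{13}$$

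Finally, let $A:=D(I-Q')$ and $A':=D(I-Q)$. Since $A\equiv L(I-Q')$ and $A'=-L'(I-Q)$,

$$PA\equiv A,\qquad P'A'\equiv A'.\tag{14}$$

This is a familiar fact about a difference of low-rank matrices: removing the row space of one leaves columns in the column space of the other.

Up to the sign of $D$, these definitions and facts are symmetric under exchanging primed and unprimed symbols.

### E. Proof of Theorem 3.2

Put $K=1/\cos\theta$, $s=\sin\psi$, and

$$\tau=K\sqrt{\sin^2\theta+\delta},\qquad a=|P_GD|,\qquad m=|\mathcal WD|_O+|\mathcal W'D|_O.$$

*Step 1: the part of $D$ outside $\Pi$ is controlled by $a$.* Let $F:=D-\Pi_QD=(I-P_G)A'$. By (14) and (4)′, $|P_GA'|\ge\cos\theta\,|A'|$. Also $|P_GA'|=|P_GD(I-Q)|\le a$. Thus $|A'|\le Ka$ and $|F|\le\sin\theta\,|A'|$.

Since $F\equiv(I-P_G)P'A'$, constraint (6)′ with $(Z_1,Z_2)=(0,A')$ gives $|F|_O^2\le|F|^2+\delta|A'|^2$. Hence

$$|F|\le\tau a,\qquad|F|_O\le\tau a.\tag{15}$$

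By symmetry, the same bounds hold for $D-\Pi_{Q'}D$.

*Step 2: $a$ is small.* We have $(P_GD,F)=0$ and $(P_GD,\Pi_QD)=a^2$. Both $\Pi_Q$ and $\Pi_{Q'}$ fix $P_GD$. Apply (F4) to (6) with the test pairs $(P_GD,0)$ and $(D,0)$. Apply it also to (6)′ with the test pairs $(P_GD,0)$ and $(0,A')$. Adding the two results and using $|A'|\le|D|$ gives

$$a^2\le(P_GD,D)_O+2\delta a|D|.$$

By (5) and (5)′, both $|\mathcal WP_GD|_O$ and $|\mathcal W'P_GD|_O$ are at most $s|P_GD|_O$. So (12) gives

$$(P_GD,D)_O\le|P_GD|_O\,(sm+\omega).$$

By (6), $|P_GD|_O\le\sqrt{1+\delta}\,a$. Therefore

$$a\le\sqrt{1+\delta}\,(sm+\omega)+2\delta|D|.\tag{16}$$

*Step 3: neither mask can carry half of $D$.* By (5) and (F2),

$$\cos\psi\,|\mathcal W\Pi_QD|_O\le s\,|(\mathcal I-\mathcal W)\Pi_QD|_O.$$

Substitute $\Pi_QD=D-F$ and use the triangle inequality. This gives

$$\cos\psi\,|\mathcal WD|_O-s|(\mathcal I-\mathcal W)D|_O\le\cos\psi\,|\mathcal WF|_O+s|(\mathcal I-\mathcal W)F|_O\le|F|_O.$$

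Moreover, $|(\mathcal I-\mathcal W)D|_O\le|\mathcal W'D|_O+\omega$. With (15) we obtain

$$\cos\psi\,|\mathcal WD|_O-s|\mathcal W'D|_O\le s\omega+\tau a.$$

Adding the symmetric inequality yields

$$(\cos\psi-s)\,m\le2s\omega+2\tau a.\tag{17}$$

*Step 4: conclusion.* When $\delta=\omega=0$, (16) and (17) already give $\gamma m\le0$, which explains the threshold.

In general, $\gamma>0$ implies $sK\le s(1+2\tan\theta)\le1$. We also have

$$\tau\le\tan\theta+K\sqrt\delta,\qquad\tau\le K\sqrt{1+\delta},\qquad K\delta\le\gamma^2/400\le1/400.$$

Multiplying (16) by $2\tau$ therefore gives

$$2\tau a\le\Big(2s\tan\theta+\frac\gamma9\Big)m+2.01K\omega+\frac\gamma{99}|D|.\tag{18}$$

Insert this in (17) and use $\cos\psi-s-2s\tan\theta=\gamma$. We get

$$m\le4.52\,K\omega/\gamma+|D|/88.\tag{19}$$

The coefficient of $m$ in (18) is at most 1, so $2\tau a\le m+2.01K\omega+|D|/99$.

By (6), $|\Pi_QD|\le(1-\delta)^{-1/2}|D-F|_O$. By (12), $|D|_O\le m+\omega$. Using (15) and then (19),

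$$|D|\le|\Pi_QD|+|F|\le1.01\,(m+\omega+2\tau a)\le12.2\,K\omega/\gamma+0.04|D|.$$

Hence $|D|\le13K\omega/\gamma$, and (13) finishes the proof. ∎

### F. Proof of Theorem 3.4

Now $|\cdot|_O=|\cdot|$. Put $\zeta^2:=\omega^2+3\eta|D|^2$.

The first lemma does not use $G$. It shows that two transversal decompositions can differ only by an exchange, in which a piece of each low-rank matrix hides among the outliers of the other.

**Lemma 5.3.** *We have*

$$|(\mathcal I-\mathcal W')A|\le\zeta,\qquad|A(I-Q)|\le2\zeta,\qquad|D|\le|A|+|A'|+2\zeta.$$

*Proof.* Let $B=DQ'$ and $B'=DQ$. Then $D=A+B$ and $(A,B)=0$. By (14), (10) and (10)′,

$$|\mathcal WA|\le\eta|A|,\qquad|\mathcal W'B|\le\eta|B|.$$

Expanding $(A,B)=0$ by (12) gives $(\mathcal JA,\mathcal JB)\ge-2\eta|A||B|\ge-\eta|D|^2$. Since $|\mathcal JA+\mathcal JB|=\omega$,

$$|\mathcal JA|^2+|\mathcal JB|^2\le\omega^2+2\eta|D|^2.$$

Now $A-\mathcal W'D=(\mathcal I-\mathcal W')A-\mathcal W'B$ is an orthogonal sum. Hence

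$$|(\mathcal I-\mathcal W')A|^2\le|A-\mathcal W'D|^2\le|\mathcal JA|^2+|\mathcal WA|^2+|\mathcal W'B|^2\le\zeta^2.$$

In the same way, $B-\mathcal WD=(\mathcal I-\mathcal W)B-\mathcal WA$ gives $|B-\mathcal WD|\le\zeta$. By symmetry, $|B'-\mathcal W'D|\le\zeta$. So $|A-B'|\le2\zeta$. The last two claims follow from $B'(I-Q)\equiv0$ and $D=A'+B'$. ∎

The second lemma handles the missed directions. It is a spectral-gap estimate of the kind used in [22].

**Lemma 5.4.** *The matrix $Y:=P_1AQ$ satisfies $|\mathcal W'Y|\le\kappa|Y|$. The same holds with primed and unprimed symbols exchanged.*

*Proof.* If $P_1=0$ there is nothing to prove. Otherwise let $\Xi=W'-\rho\mathbf 1\mathbf 1^*$. Since $P_1Y\equiv Y\equiv YQ$,

$$|\mathcal W'Y|^2-\rho|Y|^2=\tilde{\mathbb E}\sum_{i,j}\Xi_{ij}(P_1Y)_{ij}(YQ)_{ij}=\tilde{\mathbb E}\sum_{k,l}x_{kl}^*\,\Xi\,y_{kl},$$

where $x_{kl}(i)=(P_1)_{ik}Y_{il}$ and $y_{kl}(j)=Y_{kj}Q_{lj}$. By idempotence and (11),

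$$\sum_{k,l}|x_{kl}|^2=\tilde{\mathbb E}\sum_{i,l}(P_1)_{ii}Y_{il}^2\le\nu_{\rm new}|Y|^2,\qquad\sum_{k,l}|y_{kl}|^2\le\nu|Y|^2.$$

By (11)′, $|\Xi y_{kl}|\le\lambda|y_{kl}|$. Cauchy–Schwarz now bounds the sum by $\lambda\sqrt{\nu\nu_{\rm new}}\,|Y|^2$.

In the exchanged version, $Y=P_1'A'Q'$ has degree 3. Its entries are therefore admissible tests in (11)′, and the same proof applies. ∎

*Proof of the theorem.* By the two lemmas,

$$|Y|^2=(Y,A)=(\mathcal W'Y,A)+(Y,(\mathcal I-\mathcal W')A)\le|Y|\,(\kappa|A|+\zeta).$$

Hence $|P_1A|\le|Y|+|A(I-Q)|\le\kappa|A|+3\zeta$.

By (9)′ and Lemma 5.3, $|P_GA|\le\cos\phi\,|A|+\zeta$. Since $A\equiv P_0A+P_1A$, constraint (8) gives

$$\cos\theta\,|A|\le|P_GP_0A|+|P_1A|\le|P_GA|+2|P_1A|\le(\cos\phi+2\kappa)|A|+7\zeta.$$

So $|A|\le7\zeta/\beta$, and by symmetry $|A'|\le7\zeta/\beta$. By Lemma 5.3,

$$|D|\le\frac{16\zeta}\beta\le\frac{16\omega}\beta+\frac{16\sqrt{3\eta}}\beta|D|\le\frac{16\omega}\beta+\frac12|D|.$$

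With (13), this gives $|D|\le64\sigma/\beta$. ∎

## VI. Solving the problem by a simpler iteration

For fully observed data, the moment relaxation can be avoided. Condition (2) implies

$$L=B_0G^*L,\qquad B_0:=U(G^*U)^\dagger,\qquad\|B_0\|\le K:=1/\cos\theta.\tag{20}$$

This identity is familiar from randomized linear algebra [23]. The algorithm first estimates $G^*L$, and then regresses on that estimate. In both steps it discards as much of the residual as a spectral constraint permits, in the spirit of the reweighting methods of robust statistics [24].

**Algorithm 1.** Set $\eta=1/(200K)$ and $X_0=0$. For $k=0,1,\dots$:

1. Let $R=M-X_k$. For $W\in[0,1]^{n_1\times n_2}$, let $f(W)=\sum_{i,j}(1-W_{ij})R_{ij}^2$.
2. Let $W_1$ minimize $f(W)$ subject to $G^*\operatorname{diag}(We_j)\,G\preceq\eta^2I$ for all $j$.
3. Set $Y=G^*(M-W_1\circ R)$.
4. Let $(W_2,T)$ minimize $f(W)+\operatorname{tr}(T)/(6\eta^2)$ subject to $T\succeq0$ and $Y\operatorname{diag}(W^*e_i)\,Y^*\preceq2\eta^2YY^*+T$ for all $i$.
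5. Let $X_{k+1}$ be the Frobenius projection of $M-W_2\circ R$ onto $\{BY:\|B\|\le K\}$.

Each step is a convex program. The matrix inequalities in steps 2 and 4 have size only $r_G\times r_G$.

**Theorem 6.1.** *Let $p=1$. If (2) holds and $\|\mathcal P_\Omega\mathcal P_\Pi\|\le\cos\theta/200$, then for all $k$,*

$$\|X_k-L\|_F\le2^{-k}\|L\|_F+200\,\sigma/\cos\theta.$$

*Proof.* Put $h=\|X_k-L\|_F+\sigma/\eta$ and $u=K\eta=1/200$. It suffices to show that $\|X_{k+1}-L\|_F\le h/2$.

Let $H=L+N-X_k$, so that $R=H+S$. For a weight matrix $W$, define

$$E_W:=M-W\circ R-L-N=(R-W\circ R)-H,\qquad\|Z\|_W^2:=\sum_{i,j}W_{ij}Z_{ij}^2.$$

We have $\|E_W\|_F\le\sqrt{f(W)}+\|H\|_F$, and $E_W=-W\circ H$ outside $\Omega$. So for every $Z$,

$$\langle E_W,Z\rangle\le\big(\sqrt{f(W)}+\|H\|_F\big)\|\mathcal P_\Omega Z\|_F+\|H\|_F\|Z\|_W.\tag{21}$$

*Steps 2 and 3.* The mask $1_\Omega$ is feasible, so $f(W_1)\le\|H\|_F^2$. Taking $Z=GC$ in (21), with $C$ arbitrary, gives $\|G^*E_{W_1}\|_F\le3\eta\|H\|_F$. Hence

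$$\|Y-G^*L\|_F\le3\eta\|H\|_F+\sigma\le3\eta h.$$

In particular, $F:=Y(I-VV^*)$ has $\|F\|_F\le3\eta h$.

*Step 4.* Split any matrix $BY$ as $BYVV^*+BF$. The first term is in $\Pi$, so

$$\|\mathcal P_\Omega(BY)\|_F\le\eta\|BY\|_F+\|BF\|_F.\tag{22}$$

Apply (22) to matrices $B$ with one nonzero row, and square. This shows that $(1_\Omega,2FF^*)$ is feasible. Its cost is at most $h^2+3h^2$. Therefore $f(W_2)\le4h^2$ and $\operatorname{tr}T\le24\eta^2h^2$.

*Step 5.* By (20), $\|B_0Y-L\|_F\le3uh$. Write $\Lambda:=X_{k+1}-B_0Y=BY$ with $\|B\|\le2K$, and let $x=\|\Lambda\|_F$. By (22) and the constraint in step 4,

$$\|\mathcal P_\Omega\Lambda\|_F\le\eta x+6uh,\qquad\|\Lambda\|_{W_2}\le\big(2\eta^2x^2+4K^2\operatorname{tr}T\big)^{1/2}\le2\eta x+10uh.$$

The matrix $B_0Y$ lies in the convex set of step 5. The projection inequality, (21), and the bounds $\sigma\le uh$ and $\eta\le u$ give

$$x^2\le\langle L-B_0Y+N+E_{W_2},\Lambda\rangle\le9uhx+28uh^2.$$

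So $x\le(9u+\sqrt{28u})h$, and $\|X_{k+1}-L\|_F\le(12u+\sqrt{28u})h\le h/2$. ∎

By Lemma 5.1(b), the hypothesis holds with high probability for random supports when $\rho$ and $\nu\log n$ are at most $c\cos^2\theta$. It also holds in the setting of Corollary 3.3, with a smaller constant.

## VII. Conclusions

Subspace knowledge need not be exact, or even accurate, to change what robust PCA can do in polynomial time. A dense subspace at any fixed angle below $90^\circ$ removes the joint incoherence condition. It allows a constant fraction of outliers at the optimal orders of rank, sample size and noise sensitivity. For arbitrary, sufficiently transversal supports, the knowledge guarantees recovery exactly when it is closer to the column space than to the outlier coordinates.

Two questions remain open. The first is whether every fraction $\rho<1/2$ of *randomly* located outliers can be corrected efficiently at every fixed angle. Proposition 3.6 shows that this would require properties of the support beyond those used here. The second is whether Algorithm 1 can be made as fast as a few SVDs. We have not tested it numerically.

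## Appendix

### A. Proof of Lemma 5.1

The argument is the usual one for tangent spaces [25]. Let $z_t\in\mathbb R^d$ satisfy $\|z_t\|^2\le b$ and $\|\sum_tz_tz_t^*\|\le v$. Let $\chi_t$ be independent Bernoulli$(q)$ variables. The matrix Bernstein inequality [26] gives

$$\mathbb P\Big(\Big\|\sum_t(\chi_t-q)z_tz_t^*\Big\|\ge y\Big)\le2d\exp\Big(-\frac{y^2/2}{qbv+by/3}\Big).$$

By (A1), $\|\mathcal P_\Pi(e_ie_j^*)\|_F^2\le2\nu$ and $\|UU^*(I-P_G)e_i\|\le2\sqrt\nu$.

For (a), let $\mathcal T(Z_1,Z_2)=\mathcal P_\Pi Z_1+(I-P_G)UU^*Z_2$. Then (6) says that $\|\mathcal T^*(p^{-1}\mathcal P_O-\mathcal I)\mathcal T\|\le\delta$. Take $z_{ij}=\mathcal T^*(e_ie_j^*)$, with $d\le2n^2$, $b=6\nu$, $v=2$, $q=p$ and $y=\delta p$.

For (b), take $z_{ij}=\mathcal P_\Pi(e_ie_j^*)$, with $d\le n^2$, $b=2\nu$, $v=1$, $q=\rho p$ and $y=\xi p$. ∎

### B. Proofs of Lemma 5.2 and Corollary 3.3

We may take $B=\Gamma(\Gamma^*\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian. For a $k_1\times k_2$ standard Gaussian matrix, each of the bounds

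$$\sigma_{\max}\le\sqrt{k_1}+\sqrt{k_2}+t,\qquad\sigma_{\min}\ge\sqrt{k_1}-\sqrt{k_2}-t$$

fails with probability at most $e^{-t^2/2}$ [27].

Taking $t=\sqrt{2\alpha k}$ gives $\sigma_{\min}(\Gamma)\ge\sqrt k/2$, except with probability $e^{-\alpha k}$. There are at most $(e/\alpha)^{\alpha k}$ row sets of size at most $\alpha k$. Take $t=2\sqrt{\alpha k\log(e/\alpha)}$ and apply a union bound. Except with probability $e^{-\alpha k}$, all the corresponding submatrices of $\Gamma$ have norm at most $4\sqrt{\alpha k\log(e/\alpha)}$. This proves the lemma.

For the corollary, write $Z\in\Pi$ as the orthogonal sum $P_GZ+(I-P_G)ZVV^*$. Apply the lemma to the columns of the first term and the rows of the second. This gives

$$\|\mathcal P_\Omega\mathcal P_\Pi\|^2\le128\,\alpha\log(e/\alpha)\le\tfrac1{16}\cos^2\theta.$$

Since $\gamma\ge(\sqrt{15}-\sqrt5)/4>0$, Theorem 3.2 applies. ∎

### C. Proof of Corollary 3.5

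(a) Take $U_0=U$. Because $r_G=r$, we have $\|P_G(I-UU^*)\|\le\sin\theta$. If $Z$ is supported on $\Omega$, the adjoint of (10) gives $\|UU^*Z\|_F\le\eta\|Z\|_F$. So (9) holds with $\cos\phi=\sin\theta+\eta$. Then $\beta=\cos\theta-\sin\theta-\eta$, and $\eta\le\beta^2/4000$.

(b) Apply Lemma 5.1(b) with $\xi=200c\cos^4\theta$, once for $G$ and once with $[U_0\ U_{\rm new}]$ in place of $G$. Except with probability $4n^{-47}$, (9) and (10) hold with $\cos\phi=\eta=\sqrt{201c}\,\cos^2\theta$.

A matrix with independent centered entries bounded by 1 has norm at most $C(\sqrt n+t)$, except with probability $2e^{-t^2}$ [28, Theorem 4.4.5]. So (11) holds with $\lambda=O(\sqrt n)$, except with probability $n^{-11}$. This gives $\kappa^2=O(\sqrt c)\cos^2\theta$. For small enough $c$, we get $\beta\ge\frac12\cos\theta$ and $\eta\le\beta^2/4000$. ∎

### D. Proof of Proposition 3.6

For an integer $k\ge1$ and a $2\times2$ matrix $Z$, put

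$$\Phi(Z)=\begin{bmatrix}Z\\0_{2\times2}\end{bmatrix}\otimes\mathbf 1_k\mathbf 1_k^*,\qquad G=\begin{bmatrix}\cos\theta\,I_2\\ \sin\theta\,I_2\end{bmatrix}\otimes\frac{\mathbf 1_k}{\sqrt k}.$$

Let $M=\Phi(e_1e_1^*)+\Phi(e_2e_2^*)$. Either term can serve as $L$, with the other as $S$.

The two terms occupy disjoint rows and disjoint columns, so $\eta=0$. Every $x$ supported on the top half of the coordinates has $\|P_Gx\|\le\cos\theta\,\|x\|$, with equality on $\operatorname{range}(L)$. This gives (8) and (9) with $\phi=\theta$.

If $Z$ is supported on $\Omega$, then $ZV=0$, so $\mathcal P_\Pi Z=P_GZ$. Hence $\|\mathcal P_\Omega\mathcal P_\Pi\|\le\cos\theta$. Assumption (A1) holds with $\nu=1/k$.

For $\theta=45^\circ$, the same conclusions hold with the single column $G=(1,1,0,0)^*\otimes\mathbf 1_k/\sqrt{2k}$. Indeed, every $x$ supported on one of the first two row blocks has $\|P_Gx\|\le\|x\|/\sqrt2$, with equality when $x$ is constant on that block. ∎
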